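\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\ind}{\perp\!\!\!\!\perp}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\ND}{\mathbf{ND}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ICM}{\mathrm{ICM}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Causal de Finetti by Maximal Variance:\\ A Short Proof and the Role of Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal de Finetti theorem of Guo, T\'oth, Sch\"olkopf and Husz\'ar describes, through conditional independences, the exchangeable processes that are generated by independent causal mechanisms. We give a short, self-contained proof. Write the conditional law of a node given its parents as a mixture of largest possible variance. Conditioning on one more sample cannot increase that variance, so every component of the mixture is a product. The argument needs no moment problem, no sampling estimate and no earlier de Finetti theorem. The original proof assumes along the way that all values of a node's parents can be seen in one sample. We need no more than this, and we show with three binary variables that the multivariate statement is false if the assumption is dropped. The bivariate theorem is proved exactly as stated. We also give a direct proof of the accompanying identifiability theorem.
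\end{abstract}

\section{Introduction}

Data collected in several environments can reveal causal directions that a single i.i.d.\ sample cannot. A common explanation is the \emph{independent causal mechanism (ICM)} principle: the rule that produces a variable from its causes varies independently of the rules for the other variables. \citet{guo2023} gave this principle an observable meaning. Their causal de Finetti theorem says that an exchangeable process with certain conditional independences is a mixture of Bayesian networks on one graph, in which different nodes have independent parameters.

Their proof constructs auxiliary exchangeable sequences, computes the limiting mixed moments of their empirical means, solves a multivariate moment problem, and compares moments a second time to identify the law. Our observation is that the conditional independence assumption can be used much more directly. It says that the conditional law of a node is the average of its own Bayesian updates. A mixture that is already as spread out as possible must then consist of laws that updating leaves unchanged, and these are the product laws. This note makes three contributions:

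\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of the causal de Finetti theorems} (\S\ref{sec:cdf}), in both directions, for every graph and all finite alphabets. There is one lemma, proved from weak compactness and the decomposition of variance. De Finetti's theorem for finite alphabets comes out as the case of a single node.
\item \textbf{The hypothesis that the theorem needs} (\S\ref{sec:cdf}). An assumption on the support of the parents appears in the original proof but not in the statement. We state it in a weak form, called overlap, and show by a counterexample that it cannot be dropped. We also give an exact characterization that holds with or without it.
\item \textbf{A direct proof of identifiability} (\S\ref{sec:ident}), which inspects two paths and uses no criterion for Markov equivalence.
\end{itemize}

Section~\ref{sec:discussion} compares the argument with earlier ones and credits its ingredients. The complete proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}.

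\section{Preliminaries}

\subsection{The Causal Framework}

Let $\G$ be a directed acyclic graph (DAG) on $[d]=\{1,\dots,d\}$, and let node $i$ take values in a finite set $\mathcal X_i$. We keep the notation of \citet{guo2023}: $\PA_i$ is the set of parents of $i$, $\ND_i\supseteq\PA_i$ is the set of its non-descendants (not including $i$), and $\overline{\ND}_i=\ND_i\setminus\PA_i$. A \emph{mechanism} for node $i$ is a table $\theta_i$ that gives a probability distribution $\theta_i(\cdot\mid z)$ on $\mathcal X_i$ for every value $z$ of the parents. For a root, the only such value is the empty tuple.

\subsection{Exchangeability}

The data are an infinite sequence of rows $\mathbf X_{:;n}=(X_{1;n},\dots,X_{d;n})$. A second subscript selects rows, so $\PA_{i;[n]}$ lists the parents of $i$ in the first $n$ rows. The process is \emph{exchangeable} if its law is unchanged by permuting finitely many rows.

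\begin{definition}[ICM-generative process]
The process is \textbf{ICM-generative} for $\G$ if there are probability measures $\nu_1,\dots,\nu_d$ on mechanisms such that, for all $N$ and all $\mathbf x_{:;[N]}$,
\begin{equation}\label{eq:icm}
P(\mathbf x_{:;[N]})=\int\prod_{n=1}^N\prod_{i=1}^d\theta_i(x_{i;n}\mid\pa_{i;n})\,d\nu_1(\theta_1)\cdots d\nu_d(\theta_d).
\end{equation}
\end{definition}

\begin{definition}[Overlap]
Let $\mathcal Z_i$ be the set of values that $\PA_{i;1}$ takes with positive probability. The process has \textbf{overlap} if for each $i$ there is an $L$ such that, with positive probability, every element of $\mathcal Z_i$ occurs among $\PA_{i;1},\dots,\PA_{i;L}$.
\end{definition}

Thus parent values that are possible separately must be possible in the same environment. This allows deterministic mechanisms, impossible parent values, and environments in which some values never occur.

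\section{Causal de Finetti Theorems}\label{sec:cdf}

We start with one cause and one effect. The following is Theorem~2 of \citet{guo2023}.

\begin{theorem}[Causal de Finetti -- bivariate]\label{thm:bi}
A sequence $(X_n,Y_n)_{n\in\mathbb N}$ of pairs of binary variables is ICM-generative for $X\to Y$ if and only if it is exchangeable and $Y_{[n]}\ind X_{n+1}\mid X_{[n]}$ for all $n$.
\end{theorem}

Informally, the two mechanisms are independent exactly when a further observation of the cause says nothing new about the effects in the earlier rows. The main theorem extends this to any graph. It covers Theorems~3 and~4 of \citet{guo2023}, the binary and the categorical case.

\begin{theorem}[Causal de Finetti -- multivariate and categorical]\label{thm:main}
Every process that is ICM-generative for $\G$ satisfies:
\begin{enumerate}
\item it is exchangeable;
\item $X_{i;[n]}\ind\overline{\ND}_{i;[n]},\ND_{i;n+1}\mid\PA_{i;[n]}$ for all $i\in[d]$ and $n\in\mathbb N$.
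\end{enumerate}
Conversely, every process with overlap that satisfies conditions 1 and 2 is ICM-generative for $\G$.
\end{theorem}

\paragraph{Why overlap appears} The printed multivariate statements do not mention overlap. Their proof, however, assumes that every realization of the parents is observed, and goes on to condition on samples containing each realization any number of times \citep[Appendix~B, proof of Lemma~3 onward]{guo2023}. Overlap follows from that assumption, so Theorem~\ref{thm:main} covers every case that the original argument covers. We do not prove the converse with no such assumption, because it is false.

\begin{proposition}[Overlap cannot be dropped]\label{prop:counter}
Let $U_0,U_1,V,A_1,A_2,\dots$ be independent fair bits, and put
\[
B_n=U_{A_n},\qquad C_n=V\oplus A_nU_0U_1,
\]
where $\oplus$ is addition modulo $2$. The process $(A_n,B_n,C_n)_{n\in\mathbb N}$ satisfies conditions 1 and 2 for the DAG with edges $A\to B$, $A\to C$, $B\to C$. It is not ICM-generative for this DAG, or for any other.
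\end{proposition}

Informally, each environment reveals only two of the four entries of the mechanism of $C$. The partial views agree where they meet, but no single random table produces all of them.

\paragraph{Processes without overlap} Theorem~\ref{thm:main} still determines the whole class of ICM-generative processes.

\begin{corollary}\label{cor:closure}
A process is ICM-generative for $\G$ if and only if it is a limit, in finite-dimensional distributions, of processes with overlap that satisfy conditions 1 and 2.
\end{corollary}

See Appendix~\ref{app:cdf} for the proofs.

\section{Identifiability Result}\label{sec:ident}

We next ask whether the graph can be recovered from conditional independences. In this section the variables may be real-valued. Appendix~\ref{app:graphs} recalls m-separation.

\begin{definition}[ICM operator; \citealp{guo2023}]
The mixed graph $\ICM(\G)$ has vertices $X_{i;n}$, a copy of $\G$ in every row, and an edge $X_{i;n}\leftrightarrow X_{i;m}$ for all $i$ and all $n\ne m$. Let $\mathcal E(\G)$ be the set of distributions that are Markovian and faithful to it: their conditional independences among finite sets of variables are exactly its m-separations.
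\end{definition}

\begin{theorem}[Identifiability]\label{thm:ident}
The sets $\mathcal E(\G)$, for DAGs $\G$ on $[d]$, are non-empty and pairwise disjoint. In particular, $\mathcal E(\G_1)=\mathcal E(\G_2)$ if and only if $\G_1=\G_2$.
\end{theorem}

The last sentence is Theorem~5 of \citet{guo2023}. Informally, one row shows which nodes are adjacent, and a second row shows which of the two is the cause. See Appendix~\ref{app:ident} for the proof.

\section{Discussion}\label{sec:discussion}

\paragraph{Conditional de Finetti theorems} Like \citet{guo2023}, we use the chain rule to treat one node at a time. The statement needed for one node, Lemma~\ref{lem:key}, is known. It is a form of the theorem on partial exchangeability of \citet{definetti1938}, and it is Theorem~4 of \citet{barrett2009}, whose work Guo et al.\ cite. The simplification lies in its proof.

Barrett and Leifer construct an informationally complete measurement, apply the classical de Finetti theorem, and then exclude tables with negative entries. \citet{christandl2009} split the sample into blocks to build a hidden-variable model, and then apply the urn estimate of \citet{diaconis1980}. \citet{brandao2013} condition on many samples and control the error with the chain rule for mutual information. The last two approaches give approximations, from which the exact statement follows by a passage to the limit. The proof here conditions on one sample and is exact at every step. In exchange, it gives no rate for finite sequences.

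\paragraph{Extreme points} The ingredients of the proof are classical. \citet{hewitt1955} obtained de Finetti's theorem by identifying the extreme exchangeable laws. The idea that an extreme function which is an average of its own translates must be multiplicative is associated with \citet{choquet1960}. Maximizing the mean of a strictly convex function is the standard way to prove Choquet's theorem \citep{phelps2001}. We combine these ideas so that no theorem about extreme points is needed. The variance plays the part that entropy plays for Brand\~ao and Harrow.

\paragraph{Relations to contextuality} Consistent marginals need not have a joint distribution \citep{vorobev1962}. Proposition~\ref{prop:counter} places a well-known instance, the box of \citet{popescu1994}, inside an exchangeable process. We are not aware of an earlier counterexample to the printed multivariate statement. The example also bears on work that treats conditions 1 and 2 as interchangeable with~\eqref{eq:icm}, such as \citet[Definition~2]{guo2024}. There it is enough to assume overlap, or to take~\eqref{eq:icm} as the definition.

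\paragraph{Conclusion} The causal de Finetti theorem follows from one averaging identity and one maximization. Overlap is what makes the identity available for every sequence of parent values.

\appendix

\section{Graphical Terminology}\label{app:graphs}

These notions are used only for Theorem~\ref{thm:ident}. A vertex $u$ is an \emph{ancestor} of $v$ if $u=v$ or there is a directed path from $u$ to $v$. An interior vertex of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it. The path is \emph{open} given a set $S$ if each collider is an ancestor of a vertex of $S$ and no other interior vertex lies in $S$. Two sets of vertices outside $S$ are \emph{m-separated} by $S$ if no open path joins them. In a DAG this is d-separation.

Every vertex of an open path is an ancestor of an endpoint or of a vertex of $S$. Indeed, from a non-collider one can follow directed edges along the path until reaching a collider or an endpoint.

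\section{Proof of Causal de Finetti}\label{app:cdf}

\subsection{One mechanism}\label{app:lemma}

\textbf{Notation} Fix finite non-empty sets $\mathcal Z$ of inputs and $\mathcal Y$ of outputs. A \emph{record} is a finite multiset of input--output pairs, written as a sum $w=z_1y_1+\dots+z_ny_n$. Let $\mathcal Q$ be the set of functions $r$ from records to $[0,1]$ such that
\begin{equation}\label{eq:avg}
r(\emptyset)=1,\qquad r(w)=\sum_{y\in\mathcal Y}r(w+zy)\quad\text{for all records $w$ and all $z\in\mathcal Z$.}
\end{equation}

\begin{lemma}\label{lem:key}
For every $q\in\mathcal Q$ there is a random table $\theta$ of probability distributions $\theta(\cdot\mid z)$ on $\mathcal Y$, $z\in\mathcal Z$, such that $q(z_1y_1+\dots+z_Ny_N)=\E\prod_{n=1}^N\theta(y_n\mid z_n)$ for all records.
\end{lemma}

\begin{proof}
List the records as $w_1,w_2,\dots$ and put $\|r\|^2=\sum_k2^{-k}r(w_k)^2$. The set $\mathcal Q$ is closed in a countable product of intervals, so it is a compact metric space, and the probability measures on it form a weakly compact set. Hence, among the random elements $R$ of $\mathcal Q$ with $\E R=q$ (the constant $q$ is one), we may choose one that maximizes $\E\|R\|^2$.

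For $r\in\mathcal Q$, define its update $r^{zy}\in\mathcal Q$ by
\begin{equation}\label{eq:update}
r(w+zy)=r(zy)\,r^{zy}(w),
\end{equation}
taking $r^{zy}=r$ when $r(zy)=0$. This makes sense because, by~\eqref{eq:avg}, adding pairs to a record never increases $r$, so that $r(w+zy)\le r(zy)$.

Fix $z$. Given $R$, let $R'$ equal $R^{zy}$ with probability $R(zy)$, for $y\in\mathcal Y$. Then~\eqref{eq:avg} says that $\E[R'\mid R]=R$. Therefore $\E R'=q$ and
\[
\E\|R'\|^2=\E\|R\|^2+\E\|R'-R\|^2 .
\]
By maximality, $R'=R$ almost surely. So almost surely $R^{zy}=R$ for all $z$ and $y$, and~\eqref{eq:update} gives $R(z_1y_1+\dots+z_Ny_N)=\prod_nR(z_ny_n)$. Put $\theta(y\mid z)=R(zy)$ and take expectations.
\end{proof}

\subsection{The whole graph}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume overlap and conditions 1 and 2, and fix a node $i$.

\emph{Every parent sequence is possible.} Cut the rows into blocks of length $L$. Each block shows all of $\mathcal Z_i$ with the same probability $p>0$, so with probability at least $p$ infinitely many blocks do. On that event any given $z_{[n]}\in\mathcal Z_i^n$ occurs as a subsequence of the parent values. There are countably many choices of positions, so exchangeability gives $P(\PA_{i;[n]}=z_{[n]})>0$.

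\emph{The representation.} We may therefore define $q_i(\emptyset)=1$ and
\[
q_i(z_1y_1+\dots+z_ny_n)=P\big(X_{i;[n]}=y_{[n]}\mid\PA_{i;[n]}=z_{[n]}\big).
\]
By condition 1, the order of the pairs does not matter. By condition 2, $X_{i;[n]}\ind\PA_{i;n+1}\mid\PA_{i;[n]}$, which is exactly~\eqref{eq:avg} for $q_i$. Let $\nu_i$ be the law of the table given by Lemma~\ref{lem:key}, completed by uniform distributions at parent values outside $\mathcal Z_i$.

Number the nodes so that parents precede children. The nodes before $i$ then include $\PA_i$ and lie in $\ND_i$. If $P(\mathbf x_{:;[N]})>0$, the chain rule and condition 2 give
\begin{equation}\label{eq:product}
P(\mathbf x_{:;[N]})=\prod_{i=1}^dP(x_{i;[N]}\mid\pa_{i;[N]})
=\prod_{i=1}^d\int\prod_{n=1}^N\theta_i(x_{i;n}\mid\pa_{i;n})\,d\nu_i(\theta_i),
\end{equation}
which is~\eqref{eq:icm}. Both sides of~\eqref{eq:icm} are probability distributions, so both vanish at the remaining $\mathbf x_{:;[N]}$.

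\emph{The other direction.} Assume~\eqref{eq:icm}. Condition 1 is clear. Take $N=n+1$ and write~\eqref{eq:icm} as the product of integrals in~\eqref{eq:product}. Sum out the proper descendants of $i$, children before parents, and then sum out $x_{i;n+1}$. What remains is a function of $(x_{i;[n]},\pa_{i;[n]})$ times a function of the values of $\ND_{i;[n+1]}$. This factorization is condition 2.
\end{proof}

\subsection{Without overlap}

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
For $X\to Y$, the stated conditions are conditions 1 and 2. By Theorem~\ref{thm:main}, it only remains to find a representation when overlap fails. Then both values of $X$ are possible, but $X_1=X_2=\cdots$ almost surely. Given $X_1=z$, the sequence $(Y_n)$ is exchangeable. By Theorem~\ref{thm:main} with $d=1$, where overlap and condition 2 are automatic, it is a mixture of i.i.d.\ Bernoulli sequences with some mixing law $\lambda_z$. Draw the Bernoulli parameter of $X$ from the law of $X_1$, and independently draw the two parameters of $Y$ from $\lambda_0\otimes\lambda_1$. This gives~\eqref{eq:icm}.
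\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{The conditions hold.} The rows are i.i.d.\ given $(U_0,U_1,V)$, hence exchangeable. Condition 2 is empty for $A$. It holds for $B$ because $A_{n+1}$ is independent of the first $n$ rows. For $C$, condition on $U_0,U_1$ and $A_{[n+1]}$, which determine $B_{[n+1]}$. Then $C_{[n]}$ is uniform on the string $(A_mU_0U_1)_{m\le n}$ and its complement. If $A_1=\dots=A_n$, these are the two constant strings. Otherwise $U_0$ and $U_1$ can be read from $(A_{[n]},B_{[n]})$. In both cases the law depends only on $(A_{[n]},B_{[n]})$, as required.

\emph{There is no representation for this DAG.} Suppose~\eqref{eq:icm} holds. Draw $\theta_C$ from $\nu_C$, and then draw four conditionally independent bits $F_{ab}\sim\theta_C(\cdot\mid a,b)$. For $s,t\in\{0,1\}$, the event $(A_1,B_1,A_2,B_2)=(0,s,1,t)$ has positive probability and forces $C_1\oplus C_2=st$. By~\eqref{eq:icm}, the law of $(C_1,C_2)$ given this event is the law of $(F_{0s},F_{1t})$. So almost surely
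\[
F_{0s}\oplus F_{1t}=st\qquad\text{for all }s,t\in\{0,1\}.
\]
Adding these four equations modulo $2$ gives $0=1$.

\emph{There is none for another DAG.} Adding edges preserves~\eqref{eq:icm}, so it suffices to show that condition 2 fails for the other complete DAGs. In each of them, $C$ precedes $B$ or $B$ precedes $A$. Suppose $C$ precedes $B$. The first row is uniform on $\{0,1\}^3$, so $B_1$ is fair given its parents. Yet the possible event $C_2\ne C_1$ forces $B_1=1$, so condition 2 fails at $B$. Suppose $B$ precedes $A$, and condition on all parents of $A$ being $0$ in rows 1 and 2. The events $A_1\ne A_2$ and $B_3=1$ are then both possible but exclude each other, so condition 2 fails at $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closure}]
Given~\eqref{eq:icm}, replace each $\theta_i$ by $(1-\varepsilon)\theta_i+\varepsilon/|\mathcal X_i|$. The new process is ICM-generative, so it satisfies conditions 1 and 2. It has overlap because every finite sample has positive probability, and it converges to the given process as $\varepsilon\to0$. Conversely, represent each approximating process by Theorem~\ref{thm:main}, take a subsequence along which all $d$ mixing measures converge weakly, and pass to the limit in~\eqref{eq:icm}.
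\end{proof}

\section{Proof of Identifiability Result}\label{app:ident}

\begin{lemma}\label{lem:sep}
If $j\in\ND_i$ and $X_{j;m}\notin\PA_{i;1}$, then $\PA_{i;1}$ m-separates $X_{i;1}$ from $X_{j;m}$ in $\ICM(\G)$.
\end{lemma}

\begin{proof}
Every vertex of an open path between them is an ancestor of $X_{i;1}$ or of $X_{j;m}$. So every vertex other than $X_{i;1}$ has its node index in $\ND_i$. The only such neighbours of $X_{i;1}$ are its parents, and a parent next to $X_{i;1}$ on the path is a non-collider in the conditioning set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
If $\mathcal E(\G_1)$ and $\mathcal E(\G_2)$ meet, then $\ICM(\G_1)$ and $\ICM(\G_2)$ have the same m-separations. Let $i\to j$ be an edge of $\G_1$. The path $X_{i;1}\leftrightarrow X_{i;2}\to X_{j;2}$ is open given any set of other vertices of row 1. By Lemma~\ref{lem:sep} for $\G_2$, the node $j$ is a descendant of $i$ in $\G_2$, and hence $i$ is a non-descendant of $j$ there. The path $X_{i;1}\to X_{j;1}$ cannot be blocked, so the same lemma, applied at $j$, shows that $i$ is a parent of $j$ in $\G_2$. By symmetry, $\G_1=\G_2$.

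Non-emptiness, which the original proof leaves implicit, follows from two standard facts about finite DAGs. First, a linear Gaussian model is Markovian and faithful to its DAG for Lebesgue-almost all edge coefficients and positive noise variances \citep[Theorem~3.2]{spirtes2000}. Second, d-separation among observed vertices coincides with m-separation in the latent projection \citep[Proposition~4]{richardson2017}. When all hidden vertices are roots, that projection deletes each of them and joins its children by bidirected edges.

Take a copy of $\G$ in every row, and for each $i$ add a hidden root with an edge to every $X_{i;n}$. Draw all coefficients and variances independently and uniformly from $[1,2]$. Almost surely, for every $N$, the first $N$ rows of the resulting Gaussian process are Markovian and faithful to the first $N$ rows of $\ICM(\G)$. An open path whose endpoints and conditioning set lie in those rows stays in them, by Appendix~\ref{app:graphs}. So the law of the process belongs to $\mathcal E(\G)$.
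\end{proof}

\end{document}
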